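# Winnowing a Subspace Without Storing One

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matrix Winnow learns whether instances are close to a hidden rank $r$ subspace of $\mathbb R^n$ with $O(r\log\frac nr)$ mistakes, just as Winnow does for disjunctions. It pays with an $n\times n$ weight matrix in place of $n$ weights. We determine, up to logarithmic factors, how much memory this mistake bound requires. Deterministic learners need $\tilde\Theta(n^2)$ bits. Randomized learners need only $\tilde\Theta(n)$ bits over polynomially many trials, whatever the rank, although the subspace has about $nr$ parameters. Our algorithm keeps polylogarithmically many vectors and uses each instance only through its products with them. Its mistake bound is optimal up to a constant, even when the examples depend on its earlier predictions.

## 1. Introduction

Warmuth (2007a) lifted the problem of learning disjunctions to matrices. The target is a rank $r$ projection $\boldsymbol P$, and an instance is a symmetric matrix $\boldsymbol X$ with eigenvalues in $[0,1]$. Positive instances have $\mathrm{tr}(\boldsymbol{PX})\ge\frac12$ and negative ones have $\mathrm{tr}(\boldsymbol{PX})=0$. His Symmetric Matrix Winnow makes $O(r\log\frac nr)$ mistakes, the same as for disjunctions, so he calls this a "free matrix lunch".

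Measured in memory, the lunch looks expensive. Winnow has $n$ weights for every size of disjunction. The matrix version has a weight matrix of full rank and diagonalizes it after each mistake. Does the learner have to remember such a matrix? Does it even have to remember as much as an $r$ dimensional subspace?

The answer depends on whether the learner may toss coins. Suppose that $r$ is at most a small constant times $n$, that there are $T$ trials, and that $O(r\log\frac nr)$ mistakes are allowed.

* Every deterministic learner needs $\Omega(n^2/\log^2\frac nr)$ bits (Theorem 1).
* A randomized learner succeeds with probability $1-\delta$ while storing $O(n\log^2n\,\log\frac T\delta)$ numbers of logarithmic precision (Theorem 2).
* Every randomized learner needs $\Omega(n/\log^3\frac nr)$ bits, already for disjunctions (Theorem 3).

The second statement is our main result. Its hypothesis is a thresholded trace against a matrix of polylogarithmic rank. For large $r$, most dimensions of the hidden subspace lie in the kernel of this matrix. Misclassified instances therefore always exist, but an adversary who sees only the predictions cannot keep finding them.

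### 1.1. Related Work

Matrix exponentials can be replaced by random sketches of low rank (Arora & Kale, 2007; Carmon et al., 2019; see also Allen-Zhu & Li, 2017). This saves time, but the sketches are computed from the sum of the past instances, which must be stored. The kernel form of Kuzmin and Warmuth (2007) stores the instances themselves.

Oja's algorithm keeps a single vector. Garber (2025) and Price and Xun (2024) analyze it on worst-case sequences under structural assumptions, and with a fixed step size its regret can be linear (arXiv:2612.14446). The closest earlier result is *Nearly Optimal Online PCA with Linear Memory* (arXiv:2612.21107). It shows that a random step size gives nearly optimal regret on any gain sequence that is fixed in advance.

Such a regret bound does not answer our question, for two reasons. First, the normalized target $\boldsymbol P/r$ has margin of order $1/r$, so regret $\sqrt{t\log n}$ corresponds to $r^2\log n$ mistakes. Second, the subsequence of mistakes depends on the learner's coins even if the examples do not. The general remedies for this dependence (Ben-Eliezer et al., 2020) can multiply the memory by the number of updates, which here exceeds $r$.

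For prediction with expert advice, tradeoffs between memory and regret were found by Srinivas et al. (2022) and Peng and Rubinstein (2023). Theorem 3 is an information argument in the style of the former.

We borrow several ideas. Grouping weights by a count goes back to Binomial Weighting (Cesa-Bianchi et al., 1996). Bounding a product of noncommuting matrices by treating it as an analytic function is the method of Sutter et al. (2017). Our added noise plays the role of the lower limit on the weights in Auer and Warmuth (1998). The union bound over mistake sequences is the computation paths argument of Ben-Eliezer et al. (2020). The main new step shows that each such sequence has probability exponentially small *in its length*. This lets a few vectors pay for the union bound at every rank.

## 2. Notation and Some Tools

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ are listed in decreasing order, and $\boldsymbol A_+$ is the positive part of a symmetric matrix $\boldsymbol A$. The symbol $\log$ has base two. Relative entropy $\Delta$ and mutual information are in nats. The letters $c,C$ denote positive absolute constants, and $\tilde\Theta$ hides logarithmic factors.

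We use two classical inequalities.

*Bernstein's inequality* (see Borwein & Erdélyi, 1995). A polynomial $f$ of degree at most $D$ satisfies $|f'(1)|\le D\max_{|z|=1}|f(z)|$.

*Talagrand's inequality* (Talagrand, 1996). Let $\gamma$ be the standard Gaussian measure on a Euclidean space. For every probability measure $\nu$ there is a coupling of $\boldsymbol g\sim\nu$ and $\boldsymbol u\sim\gamma$ with $\mathbb E|\boldsymbol g-\boldsymbol u|^2\le2\Delta(\nu,\gamma)$.

We also need a standard small ball estimate.

**Lemma 1.** *Let $\boldsymbol Z$ be an $n\times k$ matrix of independent $\mathcal N(0,v/k)$ entries. Let $\boldsymbol H,\boldsymbol B$ be fixed matrices and $\mu_i=\lambda_i(\boldsymbol H^\top\boldsymbol H)$. If $\mu_j>0$, then*
$$\Pr\big(\|\boldsymbol{HZ}+\boldsymbol B\|_F^2\le a\big)\le\prod_{i=1}^j\Big(\frac{e\,a}{j\,v\,\mu_i}\Big)^{k/2}.$$

*Proof.* Project each column onto the top $j$ left singular vectors of $\boldsymbol H$. The result is a Gaussian vector in $\mathbb R^{jk}$ with density at most $\prod_{i\le j}(2\pi v\mu_i/k)^{-k/2}$. A ball of radius $\sqrt a$ in this space has volume at most $(2\pi ea/(jk))^{jk/2}$. □

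## 3. Remembering a Subspace

An example is a pair $(\boldsymbol X,y)$ with $\boldsymbol 0\preceq\boldsymbol X\preceq\boldsymbol I$ and $y=\pm1$. A sequence of examples is *$r$-consistent* if some rank $r$ projection $\boldsymbol P$ has $\mathrm{tr}(\boldsymbol{PX})\ge\frac12$ on all its positive examples and $\mathrm{tr}(\boldsymbol{PX})=0$ on all its negative ones. The last condition is equivalent to $\boldsymbol{XP}=\boldsymbol0$.

A learner *has $S$ bits of memory* if it is in one of $2^S$ states between trials. Within a trial it may compute any measurable function of its state, the trial number, the instance and, once it has predicted, the label. A randomized learner may also toss fresh coins.

We first show that without coins, the weight matrix can hardly be compressed.

**Theorem 1.** *Let $1\le r\le M\le cn$. A deterministic learner that makes fewer than $M$ mistakes on every $r$-consistent sequence has $S\ge c\,(nr/M)^2$ bits of memory.*

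*Proof.* We contradict the learner on random instances. We then alter the instances, without changing the states at the ends of the rounds, until the labels are $r$-consistent.

Let $R=\lceil r/2\rceil$ and $K=\lceil M/R\rceil$. There are $K$ rounds of $R$ trials, so $M\le KR\le2M$. Put $d=\lfloor n/2\rfloor$ and $m=\lfloor d/(200KR)\rfloor$. For small $c$ we have $m\ge1$ and $m=\Omega(n/M)$. Give each trial $t$ a private coordinate vector $\boldsymbol e_t$ outside $\mathbb R^d$. At least $r$ coordinates remain unused, so a target of rank below $r$ can be padded to rank $r$.

Draw independent standard Gaussian vectors $\boldsymbol g_{t,1},\dots,\boldsymbol g_{t,m}\in\mathbb R^d$. Let $\boldsymbol X_t$ project onto the span of these vectors and $\boldsymbol e_t$, and let $y_t$ be the opposite of the prediction. Record all labels and the state at the end of each round. Some record has probability at least $2^{-KS-KR}$. Fix it.

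The vectors that produce this record form a product $B_1\times\dots\times B_K$, where $B_s$ constrains only round $s$. Let $\nu_s$ be the Gaussian measure conditioned on $B_s$, and let $\kappa_s=\Delta(\nu_s,\gamma)=\ln(1/\gamma(B_s))$. Then $\sum_s\kappa_s\le KS+KR$.

Consider round $s$ under $\nu_s$. Let $V_s$ be the collection of all Gaussian vectors of its negative trials. Let *row $i$* consist of the vectors $\boldsymbol g_{t,i}$ of its positive trials. Relative entropy to a product measure is superadditive. By the chain rule, some row $i_s$ therefore has a conditional law given $V_s$ whose expected relative entropy to the Gaussian is at most $\kappa_s/m$.

Apply Talagrand's inequality conditionally on $V_s$. This couples the round with a standard Gaussian tuple $U=(\boldsymbol u_1,\dots,\boldsymbol u_R)$ that is independent of $V_s$, in such a way that
$$\mathbb E\sum_{t\text{ positive in round }s}|\boldsymbol g_{t,i_s}-\boldsymbol u_{j(t)}|^2\le\frac{2\kappa_s}m.\tag{1}$$
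Here $j(t)$ is the position of trial $t$ in its round. The $\boldsymbol u_j$ at negative positions are drawn independently.

Now draw a single $U$, and given $U$ draw the rounds independently from these couplings. Almost surely each round lies in its set $B_s$, so the learner errs in all $KR$ trials. Moreover $U$ is independent of $(V_1,\dots,V_K)$. Let $\boldsymbol\Pi$ project onto the span of all the $V_s$. Its rank is at most $d/200$.

Call a positive trial *good* if $\boldsymbol g=\boldsymbol g_{t,i_s}$ and $\boldsymbol u=\boldsymbol u_{j(t)}$ satisfy
$$|\boldsymbol g-\boldsymbol u|\le0.1\sqrt d,\qquad|\boldsymbol{\Pi u}|\le0.1\sqrt d,\qquad|\boldsymbol u|\ge0.9\sqrt d,$$
and *bad* otherwise. Let $\boldsymbol P$ project onto the span of the $R$ vectors $(\boldsymbol I-\boldsymbol\Pi)\boldsymbol u_j$ and the vectors $\boldsymbol e_t$ of the bad trials. This $\boldsymbol P$ explains all the labels:

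* Negative instances annihilate it.
* Bad trials have $\mathrm{tr}(\boldsymbol{PX}_t)\ge1$.
* In a good trial, $\boldsymbol w=(\boldsymbol I-\boldsymbol\Pi)\boldsymbol u$ satisfies $|\boldsymbol g-\boldsymbol w|\le|\boldsymbol w|/4$, so $\mathrm{tr}(\boldsymbol{PX}_t)\ge15/16$.

With fewer than $r/2$ bad trials, $\boldsymbol P$ would have rank at most $r$, contradicting the mistake bound. So the expected number of bad trials is at least $r/2$. By (1), Markov's inequality and the chi-square tail bounds,
$$\frac r2\le\frac{200(KS+KR)}{md}+KR\,e^{-\Omega(d)}\le\frac{CM^2S}{rn^2}+\frac{CM^2}{n^2}+ne^{-\Omega(n)}.$$
Since $1\le M\le cn$, the last two terms sum to at most $\frac14$ for small $c$. The claim follows. □

## 4. The Algorithm

The protocol has $T$ trials. In each, an adversary who has seen all earlier predictions fixes an example $(\boldsymbol X_t,y_t)$. The learner sees $\boldsymbol X_t$, predicts $\hat y_t$ and then sees $y_t$. The adversary does not see the learner's coins or memory, and it need not choose the target in advance.

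Recall the simplest form of Winnow (Littlestone, 1988). A false negative *promotes* the active features by multiplying their weights, say by 4. A false positive *demotes* them to zero. One can picture a feature as sitting on level $j$, with weight proportional to $4^j$, after $j$ promotions.

We keep the levels and let them hold vectors. A promotion by $\boldsymbol X$ moves the part $\boldsymbol{Xg}$ of each vector $\boldsymbol g$ up one level. A demotion deletes that part. Whatever leaves the top level is dropped, and a little noise enters at the bottom.

The parameters are as follows. Let $N$ be the least power of two with $N\ge16r(16+\log\frac nr)$, and let
$$L=\lceil4\log(nN)\rceil+26,\qquad k=\big\lceil C\log N\,\log(2T/\delta)\big\rceil.$$
These choices give
$$r\le N\le512n,\qquad2^{13}\frac{Nn}{r^2}\le2^{N/(8r)},\qquad2^L\ge N^4,\qquad2^{L/2}\ge2^{13}(nN)^2.\tag{2}$$
For the second inequality, note that $x=N/r$ satisfies both $x/16\ge16+\log\frac nr$ and $x/16\ge\log x$.

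> **Algorithm 1** Layered Winnow$(n,r,T,\delta)$
>
> Keep $n\times k$ matrices $\boldsymbol G_0,\dots,\boldsymbol G_L$. They represent $\boldsymbol W=\sum_j4^j\boldsymbol G_j\boldsymbol G_j^\top$, which is never formed.
>
> Fill $\boldsymbol G_0$ with independent $\mathcal N(0,\frac r{nk})$ entries and set the other levels to zero.
>
> **for** $t=1$ to $T$ **do**
>
> 1. Predict $+1$ if $\mathrm{tr}(\boldsymbol{WX}_t)=\sum_j4^j\,\mathrm{tr}(\boldsymbol G_j^\top\boldsymbol X_t\boldsymbol G_j)\ge1$, and $-1$ otherwise.
> 2. After a mistake with $y_t=-1$, *demote*: $\boldsymbol G_j\leftarrow(\boldsymbol I-\boldsymbol X_t)\boldsymbol G_j$ for all $j$.
> 3. After a mistake with $y_t=+1$, *promote*: $\boldsymbol G_j\leftarrow(\boldsymbol I-\boldsymbol X_t)\boldsymbol G_j+\boldsymbol X_t\boldsymbol G_{j-1}$ for all $j$ at once, with $\boldsymbol G_{-1}=\boldsymbol0$. Then add fresh independent $\mathcal N(0,\frac1{nk})$ noise to each entry of $\boldsymbol G_0$.
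>
> **end for**

After the initialization and after each update, all entries are rounded toward zero to multiples of $\tau=4^{-L}/k$. If an entry ever exceeds $\sqrt{8N}$ in absolute value, the algorithm gives up. An entry thus takes $O(\log(nk))$ bits.

## 5. The Bound

As in the analysis of Winnow, we show that the total weight stays small, and that many promotions would make it large.

A promotion drops the block $\boldsymbol X_t\boldsymbol G_L$. We regard this block as lying on level $L+1$, with weight $4^{L+1}\|\boldsymbol X_t\boldsymbol G_L\|_F^2$. Let $\Phi$ be $\mathrm{tr}(\boldsymbol W)$ plus the weight of all blocks dropped so far.

**Lemma 2.** *With probability at least $1-\delta/2$, the following holds up to and including the $N$-th promotion, or throughout if there are fewer promotions: $\Phi\le8N$, and there are at most $8N$ demotions.*

*Proof.* Convexity of the square, applied in an eigenbasis of $\boldsymbol X$, gives
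$$|(\boldsymbol I-\boldsymbol X)\boldsymbol g+\boldsymbol{Xh}|^2\le\boldsymbol g^\top(\boldsymbol I-\boldsymbol X)\boldsymbol g+\boldsymbol h^\top\boldsymbol{Xh}.\tag{3}$$
Sum this over columns and levels with weights $4^j$. A promotion raises $\Phi$ by at most $3\,\mathrm{tr}(\boldsymbol{WX}_t)<3$. A demotion lowers it by at least $\mathrm{tr}(\boldsymbol{WX}_t)\ge1$. Rounding does not raise it.

Initially $\Phi\le2r$, except with probability $e^{-nk/8}$. Adding a noise matrix $\boldsymbol Z$ changes $\Phi$ by $\|\boldsymbol Z\|_F^2+2\,\mathrm{tr}(\boldsymbol G_0^\top\boldsymbol Z)$. The first term exceeds 2 with probability at most $e^{-nk/8}$. Given the past, and while $\Phi\le8N$, the second term is a centered Gaussian of variance at most $32N/(nk)=O(1/k)$. It exceeds 1 with probability $e^{-\Omega(k)}$.

There are at most $T$ additions of noise, so by the choice of $k$ these exceptions have total probability at most $\delta/2$. Outside them, after $p\le N$ promotions and $q$ demotions we have $0\le\Phi\le2r+6p-q\le8N-q$. □

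For the next three lemmas, fix an $r$-consistent *update sequence*. This is a list of positive and negative examples that ends with its $N$-th positive example. We apply the corresponding promotions and demotions, with no predictions and no rounding. Write $\boldsymbol X^{(p)}$ for the instance of promotion $p$, $\boldsymbol Z_p$ for the noise added after it, and $\boldsymbol Z_0$ for the initial $\boldsymbol G_0$.

A *window* $J=(s,s']$ consists of all updates after the addition of $\boldsymbol Z_s$, up to and including promotion $s'$. It ends just before $\boldsymbol Z_{s'}$ is added. Let the columns of $\boldsymbol U$ be an orthonormal basis of a consistent subspace, and put
$$\boldsymbol A_J=\sum_{p\in J}\boldsymbol U^\top\boldsymbol X^{(p)}\boldsymbol U.$$
This $r\times r$ matrix measures how much each direction of the target is promoted in $J$.

Let $\boldsymbol Y_J$ be the matrix obtained by stacking the blocks $2^j\boldsymbol G_j$ at the end of $J$ and $2^{L+1}$ times each block dropped during $J$. The updates are linear and act on each column in the same way. Hence
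$$\boldsymbol Y_J=\boldsymbol H_J\boldsymbol Z_s+\boldsymbol B_J,\tag{4}$$
where $\boldsymbol H_J$ is a fixed matrix and $\boldsymbol B_J$ depends only on the $\boldsymbol Z_p$ with $p<s'$ and $p\ne s$. The vector $\boldsymbol H_J\boldsymbol u$ is the stack obtained from a single column that enters the window with $\boldsymbol u$ on level 0 and receives no noise.

The next lemma says that promotions cause exponential growth even though the instances do not commute.

**Lemma 3.** *For every window $J$ and every $i\le r$,*
$$\lambda_i(\boldsymbol H_J^\top\boldsymbol H_J)\ge2^{\min(\lambda_i(\boldsymbol A_J),L)-7}.$$

*Proof.* Let $\boldsymbol u$ be a unit vector of the target subspace. Put $a=\sum_{p\in J}\boldsymbol u^\top\boldsymbol X^{(p)}\boldsymbol u$ and $Q=|\boldsymbol H_J\boldsymbol u|$. By the Courant–Fischer theorem it suffices to prove $Q^2\ge2^{\min(a,L)-7}$. If $Q>2^L/N^2$, then $Q^2>2^L$ by (2). So assume $Q\le2^L/N^2$.

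Represent a demotion by $\boldsymbol I-\boldsymbol X$ and a promotion by $\boldsymbol I-\boldsymbol X+z\boldsymbol X$. Let $\boldsymbol F(z)$ be the product of these factors over the window, with later ones on the left, and let
$$f(z)=\boldsymbol u^\top\boldsymbol F(z)\boldsymbol u=\sum_jf_jz^j.$$
This polynomial has degree at most $N$. For $|z|=1$ every factor is a contraction. At $z=1$ every factor is symmetric and fixes $\boldsymbol u$, because negative instances annihilate $\boldsymbol u$. Therefore
$$\max_{|z|=1}|f(z)|\le1,\qquad f(1)=1,\qquad f'(1)=a.$$

Let $\boldsymbol g_0,\dots,\boldsymbol g_L$ be the final levels of the column that starts from $\boldsymbol u$, and let $\boldsymbol d_p$ be the vector it drops at promotion $p$. Induction over the updates gives
$$\boldsymbol F(z)\boldsymbol u=\sum_{j=0}^Lz^j\boldsymbol g_j+z^{L+1}\sum_{p\in J}\boldsymbol F_{>p}(z)\boldsymbol d_p,$$
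where $\boldsymbol F_{>p}$ is the product of the factors after promotion $p$. By the definition of $Q$, we have $|\boldsymbol g_j|\le Q2^{-j}$ and $|\boldsymbol d_p|\le Q2^{-L-1}$. In particular $|f_j|\le Q2^{-j}$ for $j\le L$. We split $f$ into three parts by degree.

*Degrees above $L$.* On the unit circle this part has modulus at most $NQ2^{-L-1}\le\frac1{2N}$. By Bernstein's inequality its derivative at 1 is at most $\frac12$. It also follows that $1=f(1)\le2Q+\frac12$. Thus $D=\lceil\log(4Q)\rceil$ is nonnegative, and $Q2^{-D}\le\frac14$.

*Degrees $j$ with $D<j\le L$.* On the circle this part has modulus at most $Q\sum_{j>D}2^{-j}\le\frac14$. Its derivative at 1 is at most $Q\sum_{j>D}j2^{-j}\le\frac{D+2}4$.

*The remaining degrees.* This part has degree at most $D$, and modulus at most $1+\frac12+\frac14$ on the circle. By Bernstein's inequality its derivative at 1 is at most $\frac74D$.

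Adding the three derivatives gives $a\le2D+1\le2\log Q+7$. □

Because of the top level, Lemma 3 credits a direction with at most $L$ promotions per window. The next lemma recovers the excess from shorter windows, each of which starts with fresh noise. Repeatedly halving $(0,N]$ gives the *dyadic* windows. Let $d(J)$ be the number of eigenvalues of $\boldsymbol A_J$ that exceed $L$.

**Lemma 4.** *At least one of the following holds.*

*(a) $\sum_{i\le r}\min(\lambda_i(\boldsymbol A_{(0,N]}),L)\ge N/4$.*

*(b) The dyadic windows of some one length satisfy $\sum_Jd(J)\ge N/(4L\log N)$.*

*Proof.* Put $x(J)=\mathrm{tr}(\boldsymbol A_J-L\boldsymbol I)_+$. This vanishes on windows of length one. Let $J$ have halves $J_1,J_2$, and let $\boldsymbol\Pi$ project onto the eigenvectors of $\boldsymbol A_J$ with eigenvalue above $L$. Then
$$x(J)=\mathrm{tr}\,\boldsymbol\Pi(\boldsymbol A_{J_1}-L\boldsymbol I)+\mathrm{tr}\,\boldsymbol\Pi(\boldsymbol A_{J_2}-L\boldsymbol I)+L\,d(J)\le x(J_1)+x(J_2)+L\,d(J).$$
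So $x((0,N])\le L\sum_Jd(J)$, where the sum runs over the dyadic windows of the $\log N$ lengths $2,4,\dots,N$.

Each positive example contributes at least $\frac12$ to $\mathrm{tr}(\boldsymbol A_{(0,N]})$. If (a) fails, then $x((0,N])>N/4$, and (b) follows. □

Call the update sequence *quiet* if $\|\boldsymbol Y_J\|_F^2\le16N$ for every window $J$. This is an event over the noise matrices.

**Lemma 5.** *A fixed $r$-consistent update sequence is quiet with probability at most $2^{-kN/(16\log N)}$.*

*Proof.* In case (a) of Lemma 4, take $J=(0,N]$ and condition on all noise except $\boldsymbol Z_0$. Apply Lemma 1 to (4) with $v=r/n$, $j=r$ and $a=16N$. By Lemma 3 and (2), the probability is at most
$$\Big[\Big(2^{13}\frac{Nn}{r^2}\Big)^r\,2^{-N/4}\Big]^{k/2}\le2^{-kN/16}.$$

In case (b), take one of the windows $J=(s,s']$ of the given length with $d(J)\ge1$, and condition on all noise except $\boldsymbol Z_s$. Apply Lemma 1 with $v\ge1/n$ and $j=d(J)$. By Lemma 3 and (2), the conditional probability of $\|\boldsymbol Y_J\|_F^2\le16N$ is at most
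$$\big(2^{13}Nn\,2^{-L}\big)^{k\,d(J)/2}\le2^{-Lk\,d(J)/4}.$$
The same bound then holds given only $\boldsymbol Z_0,\dots,\boldsymbol Z_{s-1}$. These matrices determine $\boldsymbol Y_{J'}$ for all earlier windows $J'$ of the same length. So the bounds multiply, and by (b) their product is at most $2^{-kN/(16\log N)}$. □

We can now bound the number of mistakes.

**Theorem 2.** *Let $1\le r\le n$ and $0<\delta<1$. Against any adversary, with probability at least $1-\delta$, Layered Winnow makes at most*
$$9N=O\Big(r\log\frac{2n}r\Big)$$
*mistakes for as long as the examples remain $r$-consistent. It stores $nk(L+1)=O(n\log^2(2n)\log\frac{2T}\delta)$ numbers of $O(\log(nk))$ bits each.*

*Proof.* Fix the adversary's coins and draw $\boldsymbol Z_0,\boldsymbol Z_1,\dots$ in advance. Assume the event of Lemma 2. In the period that it covers, $\Phi\le8N$, so the algorithm does not give up. A run with fewer than $N$ promotions has at most $9N$ mistakes.

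Suppose instead that the $N$-th promotion occurs while the examples are $r$-consistent. The mistakes up to that point form an $r$-consistent update sequence of length at most $9N$. We claim that it is quiet.

In the actual run, with rounding, the stack for any window has squared norm at most $\Phi\le8N$. There are at most $10N$ roundings, each of Frobenius norm at most $\tau\sqrt{nk(L+1)}$. Summing (3) without weights shows that an update, as a map from the levels to the new levels and the dropped block, is a contraction. So removing the rounding changes the state, and each dropped block, by at most $10N\tau\sqrt{nk(L+1)}$. By (2), it changes each stack by at most
$$2^{L+1}\sqrt{N+1}\cdot10N\tau\sqrt{nk(L+1)}\le1.$$
Since $(\sqrt{8N}+1)^2\le16N$, the claim follows.

It remains to count the update sequences that can arise. The adversary's next example is determined by the past predictions. Each prediction is determined by its label and by whether it was a mistake. Hence the set of trials in which mistakes occur determines the update sequence. This gives a list of at most $(T+1)^{9N}$ sequences, and the list does not depend on the noise. By Lemma 5, the probability that some $r$-consistent member of the list is quiet is at most
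$$(T+1)^{9N}\,2^{-kN/(16\log N)}\le\delta/2.\qquad\square$$

Both exponents in the last display are proportional to $N$. This is why the number of columns need only be logarithmic in the rank.

**Tightness of the Bound:** Disjunctions of size $r$ shatter $r\lfloor\log\frac nr\rfloor$ instances (Littlestone, 1988). Random labels on these force half as many expected mistakes from any learner. So for $r\le n/2$ the mistake bound is optimal up to a constant. Our constant is much larger than the 7.18 of Warmuth (2007a), and we have not tried to reduce it.

**Time Complexity:** A trial uses $k(L+1)$ products of $\boldsymbol X_t$ with a vector and $O(nkL)$ further operations. This is $\tilde O(n^2)$ for dense instances and $\tilde O(n)$ for instances $\boldsymbol{xx}^\top$. No eigendecomposition is needed.

**Without Randomness:** Take $k=n$, start from $\boldsymbol G_0=\sqrt{r/n}\,\boldsymbol I$ and add no noise. Then the conclusion of Lemma 2 always holds. If there were $N$ promotions, Lemma 3 would give $\frac rn\sum_{i\le r}2^{\min(\lambda_i,L)-7}\le16N$ for the eigenvalues $\lambda_i$ of $\boldsymbol A_{(0,N]}$. By (2) all $\lambda_i$ would be below $L$. Convexity would then give $2^{N/(2r)}\le2^{11}Nn/r^2$, contradicting (2). So $O(n^2\log^2n)$ bits suffice deterministically, and at the optimal mistake bound Theorem 1 is tight up to logarithmic factors.

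## 6. Diagonal Instance Matrices

Finally we show that the memory of Layered Winnow is nearly the least possible. The proof uses only disjunctions, that is, diagonal instances and targets with entries in $\{0,1\}$.

**Theorem 3.** *Let $1\le r\le M\le cn$. Suppose that on every fixed sequence of at most $11M$ examples labeled by a disjunction of size $r$, a randomized learner makes at most $M$ mistakes with probability at least $0.9$. Then its memory satisfies $S+r\ge c\,n(r/M)^3$.*

*Proof.* Let $R=\lceil r/2\rceil$, $K=\lceil10M/R\rceil$ and $B=\lfloor n/(2R)\rfloor$. Form $R$ blocks of $B$ coordinates. There are $K$ rounds with one trial per block, and each trial also has a private coordinate. Independently, each block is *blank* with probability $p=1/(10K)$, and otherwise has one uniformly random *marked* coordinate. Let $\beta$ denote all these choices.

In the trial for round $s$ and block $b$, draw a uniform label $y$, written as a bit. Draw $z_{s,b}\in\{0,1\}^B$ uniformly, except that it is 0 at the marked coordinate. The instance has the bits $z_{s,b}(i)\oplus y$ on block $b$, a one at its private coordinate, and zeros elsewhere.

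The labels agree with the disjunction of the marked coordinates and the private coordinates of the positive trials of blank blocks. Its size exceeds $r$ only if $K$ times the number of blank blocks is at least $r-R+1\ge R$. By Markov's inequality this has probability at most $0.1$. Smaller disjunctions can be padded with unused coordinates. So the expected number of mistakes is at most $M+0.2KR\le0.3KR$. Fix the learner's coins so that this remains true.

Let $\sigma_s$ consist of the state after round $s$ and the $R$ mistake indicators of that round. Conditioned on block $b$ being blank, let $\iota_{s,b,i}$ be the mutual information between $z_{s,b}(i)$ and $\sigma_s$ given $(\sigma_{s-1},\beta)$. Given $(\sigma_{s-1},\beta)$, the bits $z_{s,b}(i)$ of the blank blocks are independent. Hence for every $s$,
$$p\sum_{b,i}\iota_{s,b,i}\le S+R.\tag{5}$$

In a blank block the label is independent of the instance and the past, so each trial is a mistake with probability $\frac12$. To compare this with a block $b$ marked at $i$, consider hybrid processes in which $b$ is blank up to round $h$ and marked at $i$ afterwards.

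Hybrids $h-1$ and $h$ differ only in whether $z_{h,b}(i)$ is zero or uniform. Look at $\sigma_{h-1}$, $\sigma_h$ and the choices for the other blocks. Their two joint laws given the value of this bit are equally far from their average. By Pinsker's inequality, that distance is at most $\sqrt{\iota_{h,b,i}/2}$ in total variation. Later rounds cannot increase it.

So when $b$ is marked at $i$, each of its trials is a mistake with probability at least $\frac12-\sum_h\sqrt{\iota_{h,b,i}/2}$. Averaging over $b$ and $i$, and using (5) and concavity, gives
$$0.3\ge\frac12-K\sqrt{\frac{S+R}{2pRB}}.$$
Thus $S+R\ge RB/(125K^3)$. Finally $RB\ge n/4$ and $K\le22M/r$. □

## 7. Conclusion

The free matrix lunch extends to memory precisely when the learner may randomize. At the optimal mistake bound, a deterministic learner needs nearly a full matrix at every rank up to a constant fraction of $n$. A randomized learner needs about as many weights as the original Winnow. For large $r$ this is far too little to write down the subspace being learned.

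We have treated only the noise-free case. Lemma 3 uses the fact that demotions fix the target subspace, and we do not know whether the hinge loss bounds of Matrix Winnow can be matched in the same memory. The exact logarithmic factors, including the dependence on $T$, also remain open.
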